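# The Price of Bootstrapping from a Value Prior in In-Context Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian in-context reinforcement learning corrects a pretrained value prior with $n$-step targets from the context, but those targets bootstrap from the same prior. We determine how much of a prior error $\epsilon$ survives unlimited context, giving the exact worst-case regret per episode of posterior-UCB with depth-dependent exploration. For a frozen prior and undiscounted horizon $H$, it is $\epsilon(H-1)$ when $n=1$ and about $\epsilon H^2/2n$ when $2\le n\ll H$. If the prior may change with the context, even by an arbitrarily small amount, it grows exponentially in $H$ for every $n\ge3$. In this second regime we obtain a closed formula for every mixture of $n$-step targets, with a sharp threshold at effective length two. Finally, a prior equal to the behaviour policy's action values guarantees improvement on that policy exactly when the renewal sequence of the mixture is non-increasing. This excludes every multi-step target of bounded length.

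## 1 Introduction

In-context reinforcement learning (ICRL) adapts a pretrained model to a new task through its context alone (Laskin et al., 2022; Lee et al., 2023). The SPICE method of Berkes et al. (2026) makes this adaptation explicit. A transformer supplies a Gaussian prior over action values, the context supplies $n$-step targets, and the agent acts optimistically on the posterior. Their MDP analysis assumes that the targets are unbiased for $Q_\star$. Yet each target follows the agent's own actions for $n$ steps and then consults the prior that it is meant to correct.

This circularity raises three questions. First, does a longer target protect the agent from a wrong prior? The prior enters with weight $\gamma^n$, which suggests that it does. Second, does it matter that the prior is recomputed from the context, provided it stays accurate? Third, if pretraining learns the values of a suboptimal behaviour policy perfectly, will the agent end up at least as good as that policy?

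We answer all three without assuming unbiased targets. With a frozen prior, moving from one step to two increases the worst-case loss by a factor of order $H$ (Theorems 1 and 2). Among mixtures with a given bootstrap weight, only $\lambda$-returns avoid any amplification (Theorem 3). Our main result is that a context-dependent prior can amplify its error exponentially, for $\lambda$-returns too, and we compute the amplification exactly (Theorem 4). We then characterise the targets that guarantee improvement on the behaviour policy (Theorem 5).

## 2 Related Work

**Acting on approximate values.** A one-step greedy policy loses at most $2\gamma\|\bar V-V_\star\|_\infty/(1-\gamma)$ (Singh & Yee, 1994), and $n$-step lookahead replaces the numerator's $\gamma$ by $\gamma^n$ (Bertsekas, 2019). Lookahead optimises all $n$ actions together, whereas in fusion each action is chosen for its own window. For $\lambda$-returns, fusion yields the $\kappa$-greedy policy of Efroni et al. (2018), also studied by Cheng et al. (2021). The frozen-prior guarantees for $\lambda$-returns below follow from that work. A denominator like the one in Theorem 2 appears for periodic policies in Scherrer & Lesner (2012). Daley et al. (2024a,b) compare mixtures of $n$-step returns by contraction modulus and variance.

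**Time-inconsistent planning.** A sliding window makes preferences inconsistent over time (Strotz, 1955; Lattimore & Hutter, 2011), and our self-consistent policies are sophisticated agents in that sense. Kleinberg et al. (2016) prove tight cost ratios for sophisticated agents with present bias. Our Lemma 2 borrows from Abreu (1988) the idea of supporting a path by the worst available punishment.

**UCB on averaged returns.** Averaging on-policy returns underlies UCT (Kocsis & Szepesvári, 2006) and Monte Carlo UCB (Dong et al., 2022). The bias caused by later exploration, and its cure by depth-dependent bonuses, are known from tree search (Coquelin & Munos, 2007; Shah et al., 2020). Czech et al. (2020) observe that parent and child averages can disagree when paths merge. To our knowledge, earlier work gives none of the following: (i) the exact loss of sliding-window targets, (ii) its exponential growth under a changing bootstrap value, or (iii) a necessary and sufficient condition for improvement.

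## 3 Bayesian Fusion with Bootstrapped Evidence

Section 3.1 fixes the setting, Section 3.2 describes the controller, and Section 3.3 computes what its evidence measures.

### 3.1 Overview

A finite MDP has layers $\mathcal S_1,\dots,\mathcal S_H$, rewards in $[0,1]$ and discount $\gamma\in(0,1]$. All quantities after step $H$ are zero. The agent plays $K$ episodes from initial states $s_1^k$ fixed in advance, and
$$\mathrm{Regret}_K=\sum_{k=1}^K\Big(V_\star(s_1^k)-\sum_{h=1}^H\gamma^{h-1}r_h^k\Big).$$
Asymptotics in $K$ hold with the MDP and the target fixed.

A *target law* is a distribution $p$ on $\{1,2,\dots\}$, where $p_n$ is the weight of the $n$-step target. The $\lambda$-return has $p_n=(1-\lambda)\lambda^{n-1}$ with $0\le\lambda<1$. Put
$$d_i=\gamma^i\sum_{n>i}p_n,\qquad b_i=\gamma^ip_i,\qquad D(z)=\sum_{i\ge0}d_iz^i,\qquad B(z)=\sum_{i\ge1}b_iz^i .$$
We call $\xi=B(1)$ the *bootstrap weight* and $\ell=D(1)$ the *effective length*. The *renewal sequence* of $p$ is $u_0=1$, $u_t=\sum_{n=1}^tp_nu_{t-n}$.

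### 3.2 The Test-Time Controller

We use the tabular controller analysed by Berkes et al., in which evidence is not shared between states.

**Step 1: Prior.** Before each decision the agent receives means $\bar Q(s,a)$ and pseudo-counts $N^{\rm pri}(s,a)>0$, all bounded independently of $K$. Let $\bar V(s)=\max_a\bar Q(s,a)$.

**Definition 1 (Prior error).** The prior has *error at most $\epsilon$* if, at every decision and on each layer $\mathcal S_h$, we have $V_\star(s)-\bar V(s)=e_h+c(s)$ with $e_h$ constant and $0\le c(s)\le\epsilon$. It is *frozen* if it never changes. It is *context-dependent* if it may be any function of the context, the query state and $K$.

The error condition holds whenever $\|\bar Q-Q_\star\|_\infty\le\epsilon/2$.

**Step 2: Evidence.** For $s\in\mathcal S_h$, each of the $N=N(s,a)$ earlier plays of $(s,a)$ gives a target, evaluated with the current prior:
$$y_h=\sum_np_n\Big(\sum_{i<n}\gamma^ir_{h+i}+\gamma^n\bar V(s_{h+n})\Big)=\sum_{i\ge0}d_ir_{h+i}+\sum_{i\ge1}b_i\bar V(s_{h+i}).$$
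Let $\tilde y(s,a)$ be their average.

**Step 3: Action selection.** The agent maximises the posterior mean plus a bonus:
$$\frac{N^{\rm pri}\bar Q(s,a)+N\tilde y(s,a)}{N^{\rm pri}+N}+\frac{\beta_h}{\sqrt{N^{\rm pri}+N}}. \tag{1}$$

**Definition 2 (Schedules).** A *schedule* consists of numbers $\beta_h=\beta_h(K)\to\infty$ with $\beta_h^2=o(K)$. It is *flat* if they are equal. It is *separated* if $\beta_h/\beta_{h+1}\to\infty$ for all $h\le H$, where $\beta_{H+1}:=\sqrt{\log K}$.

For example, $\beta_h=(\log K)^{1-(h-1)/(2H)}$ is separated. Berkes et al. use a flat schedule, which Section 4.3 shows has an additional defect.

### 3.3 What the Evidence Measures

Let $g_h=V_\star(s_h)-Q_\star(s_h,a_h)\ge0$ be the gap at step $h$, and let $\zeta_h=r_h+\gamma V_\star(s_{h+1})-Q_\star(s_h,a_h)$, a bounded martingale difference. Multiply $r_t+\gamma V_\star(s_{t+1})-V_\star(s_t)=\zeta_t-g_t$ by $d_{t-h}$ and sum over $t\ge h$. Since $b_i=\gamma d_{i-1}-d_i$,
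$$y_h=V_\star(s_h)-\sum_{i\ge1}b_ie_{h+i}-\underbrace{\Big(W_h+\sum_{i\ge1}b_ic(s_{h+i})\Big)}_{\text{cost}}+Z_h, \tag{2}$$
where $W_h=\sum_{i\ge0}d_ig_{h+i}$ and $Z_h=\sum_{i\ge0}d_i\zeta_{h+i}$. The first two terms do not depend on the action. Thus the agent compares actions by their *cost*, which includes its own later mistakes.

The identities $(1-\gamma z)D(z)=1-B(z)$ and $\sum_t\gamma^tu_tz^t=1/(1-B(z))$ give $\sum_{t\le i}\gamma^tu_td_{i-t}=\gamma^i$. Hence
$$\sum_h\gamma^{h-1}g_h=\sum_h\gamma^{h-1}u_{h-1}W_h. \tag{3}$$
By telescoping, the expectation of the left side is the expected regret of the episode.

## 4 Regret Bounds of Bootstrapped Fusion

We treat frozen priors first and context-dependent priors second. Proofs are in the appendix.

### 4.1 Frozen Priors

**Definition 3 (Self-consistent policy).** For a deterministic Markov policy $\pi$, let $F^\pi(s,a)$ be the expected target when $a$ is played at $s$ and $\pi$ is followed afterwards. The policy is *self-consistent* if $\pi(s)\in\arg\max_aF^\pi(s,a)$ for every $s$. It is *strict* if all these maximisers are unique.

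Backward induction constructs a self-consistent policy, and a strict one is the only one. For fixed transitions and prior, strictness fails only on finitely many hyperplanes of mean rewards.

**Theorem 1 (Limit of the controller).** *If a frozen prior has a strict self-consistent policy $\pi$, then under every separated schedule*
$$\mathbb E[\mathrm{Regret}_K]=\sum_{k=1}^K\big(V_\star(s_1^k)-V^\pi(s_1^k)\big)+O(\beta_1^2).$$

Let $L_H(p)$ be the supremum of $(V_\star-V^\pi)(s_1)/\epsilon$ over all $\epsilon>0$, MDPs of horizon $H$, frozen priors with error at most $\epsilon$, and self-consistent $\pi$. Lemma 2 shows that strict policies in deterministic MDPs approach this supremum, so the controller itself incurs these losses.

**Theorem 2 (Exact loss of $n$-step targets).** *The one-step target has $L_H=\sum_{i=1}^{H-1}\gamma^i$. For $n\ge2$, the $n$-step target has*
$$L_H=\sum_{i=1}^{H-1}\Big\lfloor\frac in\Big\rfloor\gamma^i .$$
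*For $\gamma<1$, the limits as $H\to\infty$ are $\dfrac{\gamma}{1-\gamma}$ and $\dfrac{\gamma^n}{(1-\gamma)(1-\gamma^n)}$ respectively.*

When $\gamma=1$, the $n$-step target is worse than the one-step target exactly for $2\le n\le H/3$. When $\gamma=0.95$ and $H\to\infty$, it is worse exactly for $2\le n\le14$.

To see the mechanism, take $n=2$ and $\gamma=1$. Suppose the optimal action leads to a state where the agent will give up $x$. The agent then accepts any gap below $x+\epsilon$ to avoid that state. The tolerated gap grows by $\epsilon$ per layer, and it can be paid once in every window.

**Theorem 3 (Optimality of $\lambda$-returns).** *Let $\gamma<1$. The limit $L(p)=\lim_HL_H(p)$ exists and*
$$\frac{\xi}{1-\xi}\le L(p)\le\frac{\xi}{(1-\xi)(1-\gamma)}.$$
*The lower bound is attained if and only if $p$ is a $\lambda$-return. If $d_{i+1}\le d_1d_i$ for all $i$, then*
$$L(p)=\frac1{1-\xi}\Big(\xi+\frac{1}{1-d_1}\sum_{i\ge1}(d_1b_i-b_{i+1})_+\Big). \tag{4}$$

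By Theorem 2, the $n$-step target with $n\ge2$ attains the upper bound. It is a worst possible mixture for its bootstrap weight.

**Corollary 1 (Windows of at most $n$ steps).** *As $\gamma\to1$, the quantity $(1-\gamma)L(p)$ has lower limit at least $1/n$ for every $p$ supported on $\{1,\dots,n\}$. For the uniform law it tends to $\frac{4n-2}{n(n+1)}<\frac4n$. For the $\lambda$-return truncated at $n\ge2$ it tends to $\frac{1-\lambda+\lambda^n}{1-\lambda^n}$, whose minimum over $\lambda$ is $(1+o(1))\frac{\log n}{n}$.*

A plain average of the first $n$ targets is therefore within a factor four of optimal. It beats every truncated $\lambda$-return by a factor of order $\log n$.

### 4.2 Extension to Context-Dependent Priors

In SPICE the weights are frozen, but the prior is recomputed from the context at each query. We now allow this, while requiring error at most $\epsilon$ at every decision. Writing $[z^j]$ for the coefficient of $z^j$, define
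$$\Lambda_H(p)=[z^{H-1}]\ \frac{B(z)}{(1-z)\,(1-B(z))\,(2-D(z))}. \tag{5}$$

**Theorem 4 (Exact loss with a context-dependent prior).** *Fix $p$, $\gamma$ and $H$.*

*(i) For every MDP, every context-dependent prior with error at most $\epsilon$, and every separated schedule,*
$$\mathbb E[\mathrm{Regret}_K]\le\epsilon\Lambda_H(p)\,K+O(\beta_1\sqrt K).$$

*(ii) Let $\frac12<\theta<1$ and $\epsilon\Lambda_H(p)\le1$. There is a deterministic MDP with $O(H^2)$ states and at most two actions per state such that, for every schedule, some initial states and some context-dependent prior with error at most $\epsilon$ give*
$$\mathrm{Regret}_K\ge\theta\epsilon\Lambda_H(p)\,K-o(K).$$
*For an $n$-step target, this prior takes only two values, at sup-distance at most $2(1-\theta)\epsilon$.*

*(iii) Let $p$ be supported on $\{1,\dots,n\}$ with $n<H$, let $\frac12<\theta<1$, and let $\epsilon\Lambda_{H-n}(p)\le1$. There is a deterministic MDP with a single initial state in which, for every separated schedule, some context-dependent prior with error at most $\epsilon$ gives regret at least $\theta\gamma^n\epsilon\Lambda_{H-n}(p)K-o(K)$.*

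Thus $\Lambda_H(p)$ is the exact amplification factor, and no assumption on ties is needed. Letting $\theta\to1$ shows that, for $n$-step targets, an arbitrarily small dependence on the context is enough to approach it.

**Corollary 2 (Threshold at effective length two).** *If $\ell>2$, then $\Lambda_H=\Theta(\rho^H)$, where $\rho>1$ solves $D(1/\rho)=2$. For $\gamma<1$, $\Lambda_H$ is bounded if and only if $\ell<2$, and then*
$$\lim_H\Lambda_H=\frac{\xi}{(1-\xi)(2-\ell)}.$$
*For $\frac12<\gamma<1$, the minimum of this limit over all $p$ is $\dfrac{\gamma+\sqrt{2\gamma-1}}{2(1-\gamma)}$.*

For undiscounted three-step targets, $\rho$ is the golden ratio. For $\lambda$-returns with $\gamma\lambda>1/2$, it is $2\gamma\lambda$. The table gives the amplification for large $H$ at the values $n=5$ and $\gamma=0.95$ that Berkes et al. report for Darkroom.

| Target | Frozen prior | Context-dependent prior |
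|---|---|---|
| One-step | $19$ | $19$ |
| Five-step | $68.4$ | $\Theta(\rho^H)$, $\rho\approx1.83$ |
| $\lambda$-return with the same $\xi$ as five-step | $3.42$ | $\Theta(\rho^H)$, $\rho\approx1.56$ |

No mixture brings the last column below $18.98$.

The growth comes from averaging. With a frozen prior, all the gaps in one window share a single budget. A changing prior can occasionally string together several gaps, each of which exhausts its own budget. These episodes barely move the averages at well-visited states, but they can dominate the average of a rarely played action upstream.

### 4.3 The Exploration Schedule

**Proposition 1 (Flat schedules).** *For every $p$ with $p_1<1$, there is a deterministic MDP with $H=2$ in which the frozen prior $\bar Q=Q_\star$, $N^{\rm pri}=1$ gives regret at least $d_1K/4-o(K)$ under every flat schedule.*

With a flat schedule, multi-step targets therefore admit no bound that vanishes with $\epsilon$. We use separated schedules in the upper bounds to isolate the effect of the prior.

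## 5 Learning from a Suboptimal Behaviour Policy

Suppose pretraining returns the action values $Q^\mu$ of a Markov behaviour policy $\mu$ exactly. Acting greedily on this prior, with no context, is at least as good as $\mu$. The next theorem determines when that guarantee survives a long self-generated context.

**Theorem 5 (Improvement on the behaviour policy).** *For every $\gamma\in(0,1]$ and target law $p$, the following are equivalent.*

*(a) In every MDP of any horizon and for every $\mu$, each self-consistent policy $\pi$ of the frozen prior $Q^\mu$ satisfies $V^\pi\ge V^\mu$.*

*(b) The renewal sequence of $p$ is non-increasing.*

*Every mixture of $\lambda$-returns satisfies (b). The only finitely supported law that satisfies (b) is the one-step target.*

The counterexamples are deterministic and strict. By Theorem 1, when (b) fails the controller can earn less than $\mu$ in the long run, despite perfect pretraining.

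## 6 Discussion

The bootstrap weight $\xi$ determines the contraction modulus of a target, but it does not determine the frozen-prior loss in control. For a fixed bootstrap value, the results favour $\lambda$-returns, or uniform averages when the window is bounded. For a bootstrap value that is recomputed from the context, uniform accuracy alone gives almost no worst-case benefit beyond one step when $\gamma$ is near one.

The analysis has limits. It uses tabular evidence with the step index in the state, so it does not cover kernel smoothing. The remainder terms depend on the instance and may be very large. Theorem 1 excludes ties. The priors in Theorem 4 are adversarial, and we do not claim that trained transformers behave like them. They show that a better guarantee must use more than the accuracy of the prior.

## 7 Conclusion

We computed the long-run price of bootstrapping from a value prior. For undiscounted $n$-step targets with $n\ge3$, it is quadratic in the horizon when the prior is frozen and exponential when the prior depends on the context. For general mixtures, the effective length decides whether this exponential growth occurs, and the renewal sequence decides whether improvement on the behaviour policy is guaranteed.

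# Appendix

Throughout, $K$ is sufficiently large, $C$ denotes constants independent of $K$, and $\xi_j=\sum_{i=1}^jb_i$. In the constructions of Appendices B and D, every state has an action with reward $1$. There $V_\star$ is constant on each layer, and we create a gap $g$ by assigning reward $1-g$.

## A Proof of Theorem 1

**Proof Overview.** Separation lets the bonus at layer $h$ absorb all exploration at later layers. Backward induction then shows that the controller departs from $\pi$ at layer $h$ in $O(\beta_h^2)$ episodes.

**Lemma 1 (Optimism).** *Let the schedule be separated, and consider a decision at $s\in\mathcal S_h$ and a number $v$ with $|v|\le C$. Suppose some action $a^\circ$ is unplayed or satisfies $\tilde y(s,a^\circ)\ge v-C\beta_{h+1}/\sqrt{N(s,a^\circ)}$. Then the selected action $a$ is unplayed or satisfies $\tilde y(s,a)\ge v-2\beta_h/\sqrt{N(s,a)}$.*

*Proof.* The index (1) of an unplayed action tends to infinity with $K$. For $N\ge1$, the posterior mean is within $O(1/N)$ of $\tilde y$, and the bonus lies between $\beta_h/\sqrt{(1+N^{\rm pri})N}$ and $\beta_h/\sqrt N$. Since $\beta_h/\beta_{h+1}\to\infty$, the index of $a^\circ$ is at least $v$. The index of a played action is at most $\tilde y+2\beta_h/\sqrt N$. ∎

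**Putting everything together.** Before each episode, independently draw a reward and a successor for every pair $(s,a)$. The *virtual target* of a play of $(s,a)$ is obtained by following $\pi$ afterwards with these draws. Given the history before the play, it has mean $F^\pi(s,a)$.

By Azuma's inequality and a union bound, the following event has probability $1-O(1/K)$: for every pair and every $N\le K$, the average of the first $N$ virtual targets is within $C\sqrt{\log K/N}$ of $F^\pi(s,a)$. We work on this event.

Suppose that $O(\beta_{h+1}^2)$ episodes depart from $\pi$ after layer $h$, which is vacuous for $h=H$. Real and virtual targets agree in all other episodes. Since $\min(1,x^2)\le x$,
$$|\tilde y(s,a)-F^\pi(s,a)|\le C\sqrt{\frac{\log K}{N}}+C\min\Big(1,\frac{\beta_{h+1}^2}{N}\Big)\le\frac{2C\beta_{h+1}}{\sqrt N}.$$
Apply Lemma 1 with $a^\circ=\pi(s)$ and $v=F^\pi(s,\pi(s))$. A previously played action $a\ne\pi(s)$ is selected only if
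$$0<F^\pi(s,\pi(s))-F^\pi(s,a)\le3\beta_h/\sqrt N.$$
It is therefore played $O(\beta_h^2)$ times, which completes the induction.

In all but $O(\beta_1^2)$ episodes, the return equals the return of $\pi$ under the same draws. The complementary event contributes $O(1)$ to the expected difference. ∎

## B Proof of Theorem 2

**Proof Overview.** We express $L_H(p)$ as a linear program for every $p$, and then solve it for $n$-step targets.

Consider sequences $(g_i,c_i)_{i=1}^j$ with $g_i\ge0$ and $0\le c_i\le1$, extended by zero to all other indices. For $t\ge0$ put
$$J_t=\sum_{i\ge0}d_ig_{t+i}+\sum_{i\ge1}b_ic_{t+i}.$$
Set $M_0=0$. Recursively, call a sequence *$j$-admissible* if $J_t\le M_{j-t}$ for $1\le t\le j$, and let $M_j$ be the maximum of $J_0$ over this compact set.

**Lemma 2 (Linear program).** *$L_H(p)$ is the maximum of $\sum_t\gamma^{t-1}g_t$ over $H$-admissible sequences. It is approached by strict self-consistent policies in deterministic MDPs with one initial state, $O(H^2)$ states and at most two actions per state.*

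*Proof. Upper bound.* By (2), a self-consistent $\pi$ minimises expected cost at each state. We claim that its expected cost at $s\in\mathcal S_h$ is at most $\epsilon M_{H-h}$.

Assume the claim for later layers. Play a zero-gap action at $s$ and then follow $\pi$. By the Markov property and the induction hypothesis, the sequence $(\mathbb Eg_{h+i}/\epsilon,\ \mathbb Ec(s_{h+i})/\epsilon)_{i\ge1}$ is $(H-h)$-admissible. That action has expected cost $\epsilon J_0\le\epsilon M_{H-h}$, and $\pi(s)$ costs no more. This proves the claim. Consequently, the expected sequence of a whole episode under $\pi$, divided by $\epsilon$, is $H$-admissible.

*Lower bound.* Let $(g^0,c^0)$ solve the program. For $1\le h<H$, let $(g^h,c^h)$ attain $M_{H-h}$. Fix $0<\theta_0<\dots<\theta_{H-1}<1$ and take $\epsilon$ small.

For each $0\le h<H$, create a path with states $x_{h,t}\in\mathcal S_t$ for $h<t\le H$. At $x_{h,t}$, the action *continue* stays on the path and has gap $\epsilon\theta_hg^h_{t-h}$. If this gap is positive, then $M_{H-t}>0$ and so $t<H$. In that case add a zero-gap action *switch* leading to $x_{t,t+1}$. Set $\bar Q(x_{h,t},\cdot)=Q_\star(x_{h,t},\cdot)-\epsilon\theta_hc^h_{t-h}$.

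Under the policy that always continues, continuing at $x_{h,t}$ costs at most $\epsilon\theta_hM_{H-t}$. Switching costs $\epsilon\theta_tM_{H-t}$, which is strictly more. This policy is therefore strict and self-consistent. Its loss from $x_{0,1}$ is $\epsilon\theta_0\sum_t\gamma^{t-1}g_t^0$. Let $\theta_0\to1$. ∎

**Lemma 3 (Growth of $M_j$).** *The sequence $M_j$ is non-decreasing, and $\xi_j\le M_j\le\gamma M_{j-1}+\xi_j$ for $j\ge1$. Moreover,*
$$L_H(p)\le\sum_{t=0}^{H-1}\gamma^tu_tM_{H-1-t}. \tag{6}$$

*Proof.* By induction, padding a $j$-admissible sequence with zero makes it $(j+1)$-admissible, which gives monotonicity. Also by induction, the sequence $g=0$, $c=1$ is admissible, and it has $J_0=\xi_j$. Since $d_i\le\gamma d_{i-1}$, every sequence has $J_0\le\gamma J_1+\xi_j$. Inequality (6) follows from (3) and Lemma 2. ∎

**Putting everything together.** For $n=1$ we have $J_0=\gamma c_1$, so $M_j=\gamma$ for $j\ge1$.

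For $n\ge2$, take $g_1=M_{j-1}$, take $c_n=1$ if $j\ge n$, and set all other entries to zero. Then $J_1=M_{j-1}$ and $J_t=0$ for $t\ge2$, while $J_0=\gamma M_{j-1}+\xi_j$. The recursion in Lemma 3 is thus an equality, and $M_j=\sum_{i=n}^j\gamma^i$.

In both cases $u_t$ indicates the multiples of $n$. Take $c=0$ and $g_t=M_{H-t}$ for $t\equiv1\pmod n$, with all other gaps zero. Each window contains at most one such index, so the sequence is admissible by monotonicity. It attains (6). Hence $L_H=\sum_{0\le k\le(H-1)/n}\gamma^{kn}M_{H-1-kn}$.

For $n=1$ this is $\sum_{i=1}^{H-1}\gamma^i$. For $n\ge2$ it is $\sum_{k\ge1}\sum_{i=kn}^{H-1}\gamma^i=\sum_{i<H}\lfloor i/n\rfloor\gamma^i$. The limits follow by summing geometric series. ∎

## C Proof of Theorem 3

**Proof Overview.** By Lemma 3, $M=\lim_jM_j$ exists and $\xi\le M\le\xi/(1-\gamma)$. We show that $L(p)=M/(1-\xi)$, and then bound $M$ with a test sequence.

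Inequality (6) gives $L_H\le M/(1-\xi)$. Conversely, fix $j$ and take $c=0$, with $g_t=M_j/\ell$ for $t\le H-j$ and zero afterwards. This sequence is $H$-admissible. Since $(1-\gamma)\ell=1-\xi$, we get $\liminf_HL_H\ge M_j/(1-\xi)$. Letting $j\to\infty$ gives $L(p)=M/(1-\xi)$ and both bounds of the theorem.

Any infinite sequence with $J_t\le M$ for all $t\ge1$ also has $J_0\le M$. Indeed, after truncating it and scaling it by any $\theta<1$, it is $j$-admissible for all large $j$.

Put $b_0=0$ and apply this observation to
$$c_i=\mathbf 1[b_i>d_1b_{i-1}],\qquad g_1=M-\sum_{i\ge1}b_ic_{i+1}\ge0,\qquad g_i=0\quad(i\ge2).$$
Here $J_1=M$ and $J_t\le\xi\le M$ for $t\ge2$. Also $J_0=d_1M+R$, where
$$R=\sum_{i\ge1}(b_i-d_1b_{i-1})_+=(1-d_1)\xi+\sum_{i\ge1}(d_1b_i-b_{i+1})_+.$$
Thus $M\ge R/(1-d_1)$, so the right side of (4) is a lower bound on $L(p)$ for every $p$.

If $d_{i+1}\le d_1d_i$ for all $i$, then every sequence satisfies
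$$J_0-d_1J_1=\sum_{i\ge1}(d_i-d_1d_{i-1})g_i+\sum_{i\ge1}(b_i-d_1b_{i-1})c_i\le R.$$
Hence $M\le d_1M+R$, which proves (4).

A $\lambda$-return has $d_{i+1}=d_1d_i$ and $b_{i+1}=d_1b_i$, so $L(p)=\xi/(1-\xi)$. Conversely, if $L(p)=\xi/(1-\xi)$, the lower bound forces $p_{i+1}\ge(1-p_1)p_i$ for all $i\ge1$. Both sides sum to $1-p_1$, so equality holds throughout and $p$ is a $\lambda$-return. ∎

**Proof of Corollary 1.** The first claim follows from $\xi\ge\gamma^n$. The uniform law has $d_i=\gamma^i(1-i/n)_+$, and the truncated $\lambda$-return has $d_i=(\gamma\lambda)^i\mathbf 1[i<n]$. Both satisfy the hypothesis of (4), and only the term $i=n$ contributes to its sum. Since $(1-\gamma)/(1-\xi)=1/\ell$,
$$(1-\gamma)L(p)\longrightarrow\frac{1+(1-p_1)p_n/p_1}{\sum_iip_i},$$
which gives the two formulas. The last one is at least $\min_\lambda(1-\lambda+\lambda^n)\sim(\log n)/n$, and $\lambda=1-(\log n)/n$ attains this asymptotically. ∎

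## D Proof of Theorem 4

**Proof Overview.** Define
$$G_0=0,\qquad G_j=\xi_j+\sum_{i=1}^jd_iG_{j-i}.$$
The generating function is $G(z)=B(z)/((1-z)(2-D(z)))$. Since $D-1$ has nonnegative coefficients, $G_j$ is non-decreasing. By (5),
$$\Lambda_H=\sum_{t=0}^{H-1}\gamma^tu_tG_{H-1-t}\ge G_{H-1}. \tag{7}$$
We show that the average of $W_h$ cannot exceed $\epsilon G_{H-h}$ in the long run. We then build an MDP in which all these bounds are nearly attained together.

### D.1 Upper bound

The noise $Z_h$ in (2) does not depend on the prior, and its values at successive plays of a pair are bounded martingale differences. With probability $1-O(1/K)$, all their running averages are at most $C\sqrt{\log K/N}$ in absolute value. We work on this event.

Call an action at layer $h$ *excessive* if its gap exceeds $\epsilon G_{H-h}$. We show by backward induction that excessive actions at layer $h$ are played $O(\beta_h^2)$ times.

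Fix $s\in\mathcal S_h$, put $j=H-h$, and let $a^\circ$ have zero gap. A play of $a^\circ$ with no later excessive action has cost at most
$$\epsilon\sum_{i=1}^jd_iG_{j-i}+\epsilon\xi_j=\epsilon G_j,$$
whichever prior is used to evaluate it. There are $O(\beta_{h+1}^2)$ other plays. As in Appendix A, Lemma 1 applies at every decision, with $v=V_\star(s)-\sum_ib_ie_{h+i}-\epsilon G_j$ computed from the current prior.

Since $c\ge0$, the selected action is unplayed, or the average $\bar W$ of $W_h$ over its $N$ previous plays satisfies
$$\bar W\le\epsilon G_j+3\beta_h/\sqrt N. \tag{8}$$
The gap of the action is at most $\bar W$. The MDP is finite, so an excessive action is selected only while $N=O(\beta_h^2)$. This completes the induction.

Apply (8) at the last play of each pair and sum over the pairs in layer $h$:
$$\sum_{k=1}^KW_h^k\le\epsilon G_{H-h}K+O(\beta_h\sqrt K).$$
Combining this with (3) and (7) proves (i). ∎

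### D.2 Lower bound

Let $n_0$ be the least point of the support of $p$, and put $h_0=H-n_0$. Then $G_{H-h}=0$ for $h>h_0$. If $h_0<1$, then $\Lambda_H=0$ and there is nothing to prove.

**Lemma 4 (Gaps that meet every bound).** *There are numbers $0\le w_j\le G_j$ with $\sum_{i=0}^jd_iw_{j-i}=G_j$ for all $j$. They satisfy $\sum_{h=1}^H\gamma^{h-1}w_{H-h}=\Lambda_H$.*

*Proof.* Since $D(2-D)=1-(D-1)^2$, the series
$$w(z)=\frac{G(z)}{D(z)}=\frac{B(z)}{1-z}\sum_{k\ge0}(D(z)-1)^{2k}$$
has nonnegative coefficients. As $d_0=1$, we get $w_j\le G_j$. Finally, $w(z)/(1-\gamma z)=G(z)/(1-B(z))$, which is the series in (5). ∎

**The MDP.** Each layer has three *core states* $(h,0)$, $(h,1)$ and $(h,\star)$. For $h\le h_0$ they have two actions:

| State | Action | Gap | Successor |
|---|---|---|---|
| any core state | $0$ | $0$ | $(h+1,0)$ |
| $(h,0)$ or $(h,1)$ | $1$ | $\theta\epsilon G_{H-h}$ | $(h+1,1)$ |
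| $(h,\star)$ | $1$ | $\theta\epsilon w_{H-h}$ | $(h+1,\star)$ |

For $h>h_0$, a core state has one zero-gap action, which preserves the second coordinate. Each core state with $h\le h_0$ can also be reached from layer 1 by a private corridor of single zero-gap actions. All gaps are at most $1$ by (7). We set $N^{\rm pri}=1$.

Each play has a *nominal continuation*:

- After action $0$, play $1$ at every later choice.
- After action $1$ at $(h,0)$ or $(h,1)$, play $0$ at every later choice.
- After action $1$ at $(h,\star)$, play $1$ at every later choice.

Let $\Omega_h$ be the set of later states visited by the nominal continuation of action $0$ at layer $h$. The nominal continuations of action $1$ avoid $\Omega_h$, because their second coordinate differs in every layer.

**Requests.** At a decision in layer $h\le h_0$, use the prior $\bar Q(s,a)=Q_\star(s,a)-\kappa\epsilon\mathbf 1[s\in\Omega_h]$. We say that $\kappa=1$ *requests* action $1$ and that $\kappa=2\theta-1$ requests action $0$. Both priors have error at most $\epsilon$.

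Put $j=H-h$. The nominal cost of action $1$ is $\theta\epsilon G_j$ at all three states, using Lemma 4 at $(h,\star)$. The nominal cost of action $0$ is
$$\theta\epsilon\sum_{i=1}^jd_iG_{j-i}+\kappa\epsilon\xi_j=\theta\epsilon G_j+(\kappa-\theta)\epsilon\xi_j.$$
The requested action therefore has the larger nominal target, by at least $\Delta=(1-\theta)\epsilon b_{n_0}>0$.

**Initial states.** Let $\beta=\max_{h\le H}\beta_h$ and $m_h=\lceil\beta^2(K/\beta^2)^{h/(H+1)}\rceil$. Then $\beta^2=o(m_1)$, $m_h=o(m_{h+1})$ and $m_H=o(K)$.

For $h=h_0,\dots,1$ in this order, *prepare* each core state of layer $h$ by sending $2m_h$ episodes to it through its corridor. At that state, request an action with the smaller count. Afterwards, request the nominal continuation of the action actually played. Once all states are prepared, start every remaining episode at $(1,\star)$ and request action $1$ throughout.

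**Lemma 5 (Prepared states obey).** *The preparation of a state in layer $h$ produces $m_h$ nominal plays of each action. Every later request at that state is obeyed.*

*Proof.* We use induction on time. A core state is not visited before its own preparation. During the preparation, all later choices are made at prepared states, so every play is nominal.

Suppose the two counts are $N$ and $N+1$. If $N$ exceeds a suitable constant, both posterior means are within $\Delta/3$ of their nominal targets. The requested action then has both the larger mean and the larger bonus. If $N$ is below that constant, the difference of bonuses tends to infinity with $K$, while the means stay bounded. In either case the less played action is selected. The counts therefore never differ by more than one, and both end at $m_h$.

Later non-nominal plays can occur only while layers $h'<h$ are being prepared, because the final episodes add only nominal plays. They number at most $6\sum_{h'<h}m_{h'}=o(m_h)$. Both posterior means thus remain within $o(1)$ of their nominal targets, and both bonuses are $o(1)$. The margin $\Delta$ decides every later choice. ∎

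**Putting everything together.** The last $K-o(K)$ episodes follow the states $(h,\star)$. By Lemma 4, each has regret $\theta\epsilon\Lambda_H$. The other episodes have nonnegative regret.

For an $n$-step target, the targets at layer $h$ involve the prior only on layer $h+n$. We may therefore replace every $\Omega_h$ by the single set $\Omega=\bigcup_{h\le h_0}(\Omega_h\cap\mathcal S_{h+n})$. This may change the prior mean at the query state, but Lemma 5 used only its boundedness. The prior now takes the two values $Q_\star-\kappa\epsilon\mathbf 1_\Omega$ with $\kappa\in\{1,2\theta-1\}$. This proves (ii). ∎

### D.3 A single initial state

Take the MDP above with horizon $H-n$, and keep its layer numbering for states and schedule. Place a root $n$ steps before its first layer. For each core state in layer $h\le h_0$, give the root $R^h$ zero-gap actions leading to its corridor along a private forced zero-gap path. Here $R$ is a large integer independent of $K$.

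With the exact prior at the root, all root actions have the same posterior mean, so the controller plays them in complete rounds. Redefine the $m_h$ using separation. Put $m_{h_0+1}=0$. For $2\le h\le h_0$, choose $m_h$ with $\beta_h^2=o(m_h)$ and $m_h=o(\beta_{h-1}^2)$. Choose $m_1=o(K)$ with $\beta_{\rm root}^2=o(m_1)$.

Use the exact prior at the root for $m_1$ rounds. In each of these episodes, make the preparation requests of Appendix D.2 for the first core state reached. Call the visit to that state *direct*, and visits to later core states *indirect*.

We show by backward induction that layer $h$ obeys all requests after round $m_h$. Fix a core state in that layer, and let $\nu$ be its number of visits so far. We first prove, by induction on time, that

$$\text{a direct visit never selects an action whose count exceeds twice the other count.} \tag{9}$$

Such an imbalance makes the bonuses differ by at least $(1-2^{-1/2})\beta_h/\sqrt{1+\nu}$. The means are bounded, so (9) holds while $\nu\le\eta\beta_h^2$, for a small constant $\eta>0$.

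Now let $\nu>\eta\beta_h^2$. Each round contains $R^h$ direct visits and at most $6R^{h-1}$ indirect ones. The first $m_{h+1}$ rounds contain $o(\nu)$ visits, and direct visits after those rounds are nominal. Thus at most $7\nu/R$ visits are indirect or non-nominal.

Apply (9) to the last direct play of the more frequent action. If the smaller count is $N$, the larger is at most $2N+1+7\nu/R$. Hence $N\ge\nu/4$ for large $R$. Both posterior means are then within $O(1/R)+o(1)<\Delta/3$ of their nominal targets. A request for the less played action is obeyed, so (9) continues to hold. After round $m_h$ both bonuses are also $o(1)$, so every request is obeyed.

After $m_1$ rounds, the bonuses at the root are $o(1)$. At each root decision, lower the prior by $\epsilon$ on all states in the next $n$ layers except those on the path to $(1,\star)$. That path is then selected. Request action $1$ at every later choice, which adds only nominal plays. Each remaining episode has regret $\gamma^n\theta\epsilon\Lambda_{H-n}$, proving (iii). ∎

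### D.4 Proof of Corollary 2

We use the renewal theorem of Erdős et al. (1949). If $(f_i)_{i\ge1}$ is a probability law with $f_1>0$ and finite mean, then the coefficients of $1/(1-\sum_if_iz^i)$ converge to $1/\sum_iif_i$.

For $\ell>2$, apply it to $f_i=d_i\rho^{-i}$. The coefficients of $1/(2-D(z/\rho))$ then have a positive limit. The remaining factor of (5), evaluated at $z/\rho$, has nonnegative coefficients with a finite positive sum. Hence $\rho^{-H}\Lambda_H$ has a positive finite limit.

For $\gamma<1$, the numbers $\Lambda_H$ are partial sums of the nonnegative coefficients of $B/((1-B)(2-D))$. The full sum is $\xi/((1-\xi)(2-\ell))$ if $\ell<2$, and is infinite otherwise.

With $x=\ell-1\in[0,1)$, the finite limit equals
$$\frac{1}{1-\gamma}\cdot\frac{\gamma-(1-\gamma)x}{1-x^2}.$$
Put $m=(\gamma+\sqrt{2\gamma-1})/2$. The quadratic $mx^2-(1-\gamma)x+\gamma-m$ has a double root at $(1-\gamma)/(2m)\in(0,1)$, so the second factor has minimum $m$. Some $\lambda$-return has this value of $x$. ∎

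## E Proof of Proposition 1

Write $d=d_1\in(0,\gamma]$. The initial state has two zero-reward actions. The first leads to a state $x$ with one action of reward $1$ and $\lceil1000/d^2\rceil$ actions of reward $0$. The second leads to a state with a single action of reward $1-d/(4\gamma)$.

All posterior means in layer 2 are exact. The second initial action always has posterior mean $\gamma-d/4$. The first has target $\gamma$ when reward $1$ follows, and $\gamma-d$ otherwise.

Let $m=\lceil100\beta^2/d^2\rceil$. During the first $m$ visits to $x$, some zero-reward action has count at most $\beta^2/10+1$, and hence index at least $2$. The rewarding action is selected only while its bonus is at least $1$, so at most $\beta^2\le m/100$ times.

If the first initial action reaches $m$ plays, its index is therefore at most
$$\gamma-\frac{0.99\,m}{m+1}\,d+\frac d{10}<\gamma-\frac d4.$$
It is never selected again. At least $K-m$ episodes each have regret $d/4$. ∎

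## F Proof of Theorem 5

**Proof Overview.** Put $\alpha_t=\gamma^t(u_{t-1}-u_t)$, so that (b) says $\alpha_t\ge0$ for all $t\ge1$. The identities of Section 3.3 give $1/D(z)=1-\sum_{t\ge1}\alpha_tz^t$. For finitely supported sequences, it follows that
$$X_t=\sum_{i\ge0}d_i\delta_{t+i}\ \ \text{for all }t\quad\Longleftrightarrow\quad X_t=\delta_t+\sum_{i\ge1}\alpha_iX_{t+i}\ \ \text{for all }t. \tag{10}$$
Nonnegative coefficients allow a backward induction, and one negative coefficient gives a counterexample.

**(b) implies (a).** Let $\delta(s,a)=\mathbb E[r+\gamma\bar V(s')\mid s,a]-\bar V(s)$. Since $\bar V\ge V^\mu$, we have $\delta(s,a)\ge Q^\mu(s,a)-\bar V(s)$, and so $\max_a\delta(s,a)\ge0$.

Put $X(s,a)=F^\pi(s,a)-\bar V(s)$. Telescoping gives $X(s,a)=\mathbb E\sum_{i\ge0}d_i\delta(s_{h+i},a_{h+i})$, where $\pi$ is followed after the first action. By (10),
$$X(s,a)=\delta(s,a)+\sum_{i\ge1}\alpha_i\,\mathbb E\,X(s_{h+i},\pi(s_{h+i})).$$
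Since $\pi(s)$ maximises $X(s,\cdot)$, backward induction gives $X(s,\pi(s))\ge\max_a\delta(s,a)\ge0$. Applying (3) with $\delta$ in place of $g$,
$$V^\pi(s)-\bar V(s)=\sum_{t\ge0}\gamma^tu_t\,\mathbb E\,X(s_{h+t},\pi(s_{h+t}))\ge0.$$
Thus $V^\pi\ge\bar V\ge V^\mu$.

**(a) implies (b).** Suppose $\alpha_T<0$. Choose $X_1,\dots,X_T>0$ with $P:=\sum_{t=1}^T\alpha_tX_t<0$, and put $X_t=0$ for $t>T$. Set $X_0=P$ and define $\delta_t$ by (10), so that $\delta_0=0$. Choose $\kappa>0$ with $\gamma\kappa\ge\max_t\delta_t$.

Build a path $x_0,\dots,x_{T+1}$ with horizon $T+2$. An *exit* leaves the path, and all rewards after it are zero.

- At $x_t$ with $t\le T$, the agent may continue with reward $\delta_t$.
- At $x_0$, it may exit with reward $P/2$.
- At $x_t$ with $t\ge1$, it may exit with reward $0$ or with reward $-\kappa$.

Let $\mu$ continue at $x_0$, exit with reward $0$ at $x_1$, and exit with reward $-\kappa$ at all later states. Then $\max_aQ^\mu(s,a)=0$ everywhere, so $\bar V=0$.

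By backward induction, the self-consistent policy takes the free exit at $x_{T+1}$. It continues at $x_T,\dots,x_1$, where continuing has target $X_t>0$. At $x_0$, continuing has target $P$ and exiting has target $P/2>P$. The policy is therefore strict, and
$$V^\pi(x_0)=P/2<0=V^\mu(x_0).$$
An increasing affine map moves all rewards into $[0,1]$. It rescales values and targets and shifts them by constants depending only on the layer, so every comparison is preserved.

**The two classes.** Kaluza (1928) proved that if $d_0=1$, $d_i>0$ and $d_i^2\le d_{i-1}d_{i+1}$ for all $i\ge1$, then every nonconstant coefficient of $1/D$ is nonpositive. By Cauchy–Schwarz, these conditions hold for every mixture of $\lambda$-returns other than the one-step target, which satisfies (b) trivially.

Finally, suppose (b) holds and $p_1<1$. Then $\alpha_1=d_1>0$, and $D=\sum_{k\ge0}(\sum_t\alpha_tz^t)^k$ gives $d_i\ge d_1^i>0$ for every $i$. Hence $p$ has infinite support. ∎
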